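# Local likelihood average derivatives in generalized linear models: the full bandwidth range, and optimal rates by extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direction of a generalized linear single-index model can be estimated by averaging the gradients of local likelihood fits of degree $q$. Lambert-Lacroix and Peyre proved that this average is consistent for the mean gradient $\beta$ when the bandwidth is $h\asymp n^{-\alpha}$ with $0<\alpha<1/(p+2)$. They left open the problem of obtaining rates, in particular $\sqrt n$, without requiring $q>p/2$. We treat this problem for a fixed number $p\ge2$ of covariates with a positive $C^1$ density on a convex body, a smooth concave log-likelihood and an even kernel.

We first show that their estimator is consistent, with an explicit rate, for all $0<\alpha<1/p$, and that it is undefined beyond this range. With their bandwidths it is never $\sqrt n$-consistent. We then combine finitely many bandwidths, keeping $q=1$, and suppose that the density and the regression function have $s\ge2$ continuous derivatives. On a cube, the combination attains the minimax rate $n^{-s/(2s+1)}$ for $\beta$ when $s\ge p/2$. For the mean gradient with a smooth weight vanishing near the boundary, it attains the minimax rate when $s>p/4$, and it is $\sqrt n$-normal and efficient when $s>p/4+1$. When $s<p/4+1$, no estimator of this weighted mean is uniformly $\sqrt n$-consistent in the nonparametric model.

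**Keywords:** Average derivative; Generalized jackknife; Generalized linear single-index models; Local likelihood; Minimax rates.

## 1 Introduction

A binary or count response is often explained by too many covariates for a nonparametric fit to be accurate. A common remedy is to project the covariates on one direction and to fit a curve along it. If the regression function $\mu$ depends on a single linear combination, this direction is given by the mean gradient $\beta=\mathbb E\nabla\mu(X)$, provided it is not zero. The mean gradient remains a useful summary when the single-index model fails.

Lambert-Lacroix and Peyre [11] estimate $\beta$ by averaging the gradients of local polynomial likelihood fits [7]. This is the first step of their procedure GSIM. Their Theorem 1, which does not use the single-index structure, gives consistency for $h\asymp n^{-\alpha}$, $0<\alpha<1/(p+2)$, without a rate. They report that their approach to a $\sqrt n$ rate would need a degree $q>p/2$, whereas one uses $q=1$ or $2$, and they leave the question open.

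Rates are known for related estimators. Härdle and Stoker [9] obtained $\sqrt n$-normality with kernels whose order exceeds $p$, and Newey and Stoker [15] found the efficiency bound for weighted mean gradients. Li, Lu and Ullah [12] studied local polynomial least squares. Yu [18] showed that the direct estimator loses the $\sqrt n$ rate when the design density does not vanish on the boundary.

The works closest to ours combine several bandwidths. Cattaneo, Crump and Jansson [5] expanded a kernel estimator of a weighted mean gradient to second order, and removed a bias of order $1/(nh^p)$ by a generalized jackknife. They need $nh^{3p/2+1}\to\infty$, up to a logarithm, and hence more than $3p/4$ derivatives. For divergences between densities, Moon *et al.* [13] cancel a whole series in $h$ and $1/(nh^p)$, and obtain the parametric rate with about $p/2$ derivatives. The thresholds for estimating smooth functionals are however of order $p/4$ [1, 2]. For non-quadratic functionals they are usually reached through higher order $U$-statistic corrections, as in Robins *et al.* [16].

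We prove three results, under the conditions of Section 3.1.

1. The estimator of [11] is consistent for all $0<\alpha<1/p$, the largest possible range. We bound its error, and we obtain a normal limit at rate $\sqrt{nh}$ when $\alpha<1/(p+1)$.
2. On a cube, a fixed linear combination of these estimators with $q=1$ estimates $\beta$ at the minimax rate, given $s\ge\max(2,p/2)$ derivatives of the density and of $\mu$. This rate is slower than $\sqrt n$.
3. With a smooth weight vanishing near the boundary, the same combination is $\sqrt n$-normal and efficient as soon as $s>p/4+1$. This threshold cannot be lowered.

So the degree of the fit need not grow with the dimension. Extrapolation over bandwidths is taken from [5, 13]. We add an expansion of the local likelihood estimator to all orders, valid for every $\alpha<1/p$, and a lemma showing that its integrated terms are twice as smooth in $h$ as the unknown functions are in $x$. Such a doubling is familiar for quadratic functionals, where it is a property of convolutions [8, 14]. Here it is proved for smooth nonlinear functionals of a window.

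Section 2 sets out the model. Section 3 contains the procedure and the theorems. Section 4 gives a logistic example in which the error bound for the original estimator is exact. All proofs are in Section 5.

## 2 Model and Notations

### 2.1 Notations

Let $Q=[-1,1]^p$ and $\mathcal A_q=\{l\in\mathbb N^p:|l|\le q\}$, and put $R(z)=(z^l)_{l\in\mathcal A_q}$. For a vector $a$ indexed by $\mathcal A_q$, we write $a_0=e_0^Ta$ for the intercept and $Ja\in\mathbb R^p$ for the coefficients of degree one. The largest supremum norm of the partial derivatives of order at most $s$ is $\|\cdot\|_s$. The volume of a set $S$ is $|S|$.

### 2.2 Generalized linear models

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The vector $X$ has density $f$ on $S\subset\mathbb R^p$. Given $X=x$, the real response $Y$ has density
$$\exp\{\mathcal L(\eta(x),y)+c(y,\phi)\},\qquad \mathcal L(u,y)=\{y\vartheta(u)-b(\vartheta(u))\}/\phi .$$
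The family and the dispersion $\phi>0$ are fixed, while $f$ and $\eta$ are unknown. Let $\gamma=b'\circ\vartheta$ be the inverse link, so that $\mu=\gamma(\eta)$, and let $\varepsilon=Y-\mu(X)$. With $\tau=\vartheta'/\phi$ and $\rho=\tau\gamma'$,
$$\partial_u\mathcal L(u,y)=\tau(u)\{y-\gamma(u)\},\qquad \partial_u^2\mathcal L(u,y)\big|_{y=\gamma(u)}=-\rho(u).$$

### 2.3 Mean gradients and single-index models

For a known weight $w$, put
$$\beta_w=\mathbb E\{w(X)\nabla\mu(X)\}.$$
We omit the subscript when $w\equiv1$. If $\mu(x)=\tilde\mu(\theta^Tx)$, then $\beta_w=\mathbb E\{w(X)\tilde\mu'(\theta^TX)\}\,\theta$. Every nonzero $\beta_w$ then gives the index direction, which is all that the second step of GSIM needs. Our upper bounds do not assume this structure.

## 3 Estimation method

### 3.1 Asymptotics of the original estimator

Let $\hat a_h(x)$ maximize
$$\sum_{i=1}^n\Lambda\Big(a;\frac{X_i-x}{h},Y_i\Big),\qquad \Lambda(a;z,y)=K(z)\,\mathcal L(a^TR(z),y).\tag{1}$$
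Its intercept estimates $\eta(x)$, and $J\hat a_h(x)/h$ estimates $\nabla\eta(x)$. Put
$$\hat\beta_w(h)=\frac1{nh}\sum_{j=1}^nw(X_j)\,\Phi(\hat a_h(X_j)),\qquad \Phi(a)=\gamma'(a_0)\,Ja.\tag{2}$$
For $w\equiv1$ this is the estimator $\hat\beta$ of [11]. We call it undefined if a maximizer needed in (2) fails to exist or to be unique. It may then be given any value.

The following conditions hold throughout.

**Conditions**

1. The dimension $p\ge2$ is fixed, and $S$ is compact and convex with nonempty interior.
2. The density $f$ is positive and $C^1$ on $S$, and $\eta$ is $C^2$ on $S$.
3. The function $\vartheta$ is $C^\infty$ on $\mathbb R$, with values in the interior of the natural parameter space, and $\gamma'$ never vanishes. The function $\mathcal L(\cdot,y)$ is concave for each possible response $y$.
4. The kernel $K$ is a bounded even probability density. It vanishes outside $Q$ and is bounded away from zero near the origin.
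5. The degree is $q\ge1$, and $h=cn^{-\alpha}$ with $c,\alpha>0$.

Compared with [11], we ask for $p\ge2$, an infinitely differentiable link, the shape of the kernel in Condition 4, and a convex support (the proof in [11] works on a hypercube). We do not ask for a bounded score. The logit, probit, Poisson and Gaussian models all satisfy Condition 3. This condition implies that $\rho>0$ and that all conditional moments of $Y$ are smooth functions of $\eta(X)$.

**Theorem 1** *Assume also that $\eta\in C^{q+2}(S)$. Let $r=q+1$ for odd $q$ and $r=q$ for even $q$.*

*(i) If $\alpha<1/p$, then $\hat\beta$ is defined with probability tending to one, and*
$$\hat\beta-\beta=O_P\Big(h^r+\frac1{\sqrt{nh}}+\frac1{nh^p}\Big)=o_P(1).\tag{3}$$

*(ii) If $\alpha\ge1/p$, then $\hat\beta$ is undefined with probability tending to one.*

*(iii) If $\alpha<1/(p+1)$, there are deterministic vectors $b_n=O(h^r+1/(nh^p))$ and matrices $\Gamma_n$, with eigenvalues bounded away from $0$ and $\infty$, such that*
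$$\sqrt{nh}\;\Gamma_n^{-1/2}(\hat\beta-\beta-b_n)\Rightarrow\mathcal N(0,\mathrm{Id}_p).\tag{4}$$
*In particular $\sqrt n(\hat\beta-\beta)$ is not bounded in probability, whatever $q$ is.*

The term $(nh)^{-1/2}$ is the boundary effect noticed by Yu [18]. The term $1/(nh^p)$ comes from the nonlinearity of the fits. A direct bound on the quadratic remainder would give $1/(nh^{p+1})$ instead. We gain a factor $h$ by symmetry, at every order of the expansion.

### 3.2 Extrapolation over bandwidths

Fix an integer $s\ge2$ and $\alpha<1/p$. Put $k_0=\lfloor1/(1-\alpha p)\rfloor$ and $I=pk_0+2s-1$. Choose distinct positive constants $t_1,\dots,t_I$, and let $\omega_1,\dots,\omega_I$ solve the Vandermonde system
$$\sum_{i=1}^I\omega_it_i^m=\mathbb 1\{m=0\},\qquad m=-pk_0,\dots,2s-2.\tag{5}$$

**Algorithm 1**

**Step A:** *For $i=1,\dots,I$, compute $\hat\beta_w(t_ih)$ by (2), with $q=1$.*

**Step B:** *Return $\tilde\beta_w=\sum_i\omega_i\hat\beta_w(t_ih)$.*

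Fix $L>\max(|S|,1/|S|)$. Let $\mathcal C_s$ be the set of pairs $(f,\eta)$ of class $C^s$ on $S$ such that $f$ is a density, $f\ge1/L$, $\|f\|_s\le L$ and $\|\eta\|_s\le L$. An estimator *attains* the rate $r_n$ if its error is $O_P(r_n)$ uniformly over $\mathcal C_s$. We call $r_n$ a *lower bound* if, for some $c'>0$,
$$\liminf_n\ \inf_{\check\beta}\ \sup_{\mathcal C_s}P(|\check\beta-\beta_w|\ge c'r_n)>0,$$
where the infimum is over all estimators.

**Theorem 2** *Let $S=[0,1]^p$ and $w\equiv1$. Uniformly over $\mathcal C_s$,*
$$\tilde\beta-\beta=O_P\big(h^s+(nh)^{-1/2}+(n^2h^{p+2})^{-1/2}\big).\tag{6}$$
*The rate $n^{-s/(2s+1)}$ is a lower bound, even if $\mathcal C_s$ is restricted to single-index models. If $s\ge p/2$, it is attained by $\tilde\beta$ with $\alpha=1/(2s+1)$. If $1/(2s+1)<\alpha<1/(p+1)$, then $\tilde\beta$ satisfies a limit of the form (4) with $b_n=0$.*

Thus $\beta$ itself cannot be estimated uniformly at the rate $\sqrt n$. The obstacle is the boundary, and a weight removes it.

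**Theorem 3** *Let $w\not\equiv0$ be of class $C^s$, with compact support in the interior of $S$. Put*
$$\Psi(X,Y)=w(X)\nabla\mu(X)-\beta_w-\frac{\nabla(wf)(X)}{f(X)}\,\varepsilon .$$

*(i) Uniformly over $\mathcal C_s$,*
$$\tilde\beta_w-\beta_w=\frac1n\sum_{i=1}^n\Psi(X_i,Y_i)+O_P\big(h^{2s-1}+(n^2h^{p+2})^{-1/2}+hn^{-1/2}\big).\tag{7}$$

*(ii) If $s>p/4+1$ and $1/(4s-2)<\alpha<1/(p+2)$, then for each element of $\mathcal C_s$,*
$$\sqrt n(\tilde\beta_w-\beta_w)\Rightarrow\mathcal N(0,\mathbb E\Psi\Psi^T).$$

*(iii) If $s\ge p/4$, the rate $n^{-1/2}+n^{-(4s-2)/(4s+p)}$ is a lower bound. If $s>p/4$, it is attained by $\tilde\beta_w$ with $\alpha=2/(4s+p)$.*

The function $\Psi$ is the efficient influence function of Newey and Stoker [15]. It remains efficient when the exponential family is known, since scores for $f$ and $\eta$ have the forms $A(X)$ and $B(X)\varepsilon$.

The classes $\mathcal C_s$ decrease with $s$, so the lower bound for $s=\lceil p/4\rceil$ also applies to smaller $s$. Hence, for integers $s\ge2$, some estimator of $\beta_w$ attains $n^{-1/2}$ if and only if $s\ge p/4+1$. Whenever one does, local linear likelihood with extrapolation does.

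### 3.3 Computational view

The weights $\omega_i$ depend neither on the data nor on the exponential family. Each fit is a concave problem with $p+1$ parameters, and no density is estimated. For $p=10$ and $s=4$, Theorem 3(ii) applies with $\alpha=1/13$, using $47$ bandwidths and $11$ parameters per fit. A single fit of degree $q=6>p/2$ has $8008$ parameters.

The weights can however be large. Our results are asymptotic for fixed $p$ and make no claim about small samples or about $p>n$.

### 3.4 Comparison with single-index methods

When the single-index model holds, its direction can be estimated at the rate $\sqrt n$ under smoothness conditions that do not grow with $p$. See Hristache, Juditsky and Spokoiny [10] for iterated average derivatives, and [4, 6] for quasi-likelihood methods. We do not improve on these results for the direction alone. They rely on the model, whereas our theorems, like Theorem 1 of [11], concern the whole mean gradient of an arbitrary smooth regression function. In that setting Theorem 3(iii) shows that the smoothness must grow with $p$.

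## 4 An example

The bound (3) cannot be improved for local linear fits when $p\ge3$, even in a smooth single-index model.

**Proposition 1** *Take the logistic model with $p\ge3$, $S=[0,1]^p$, $q=1$ and $K$ uniform on $Q$. Let $f(x)\propto e^{x_1}$ and $\eta(x)=1+\delta x_2^3$, where $\delta>0$ is small enough. Let $\alpha<1/p$ and $r_n=h^2+(nh)^{-1/2}+1/(nh^p)$. Then*
$$\lim_{t\downarrow0}\limsup_nP(|\hat\beta-\beta|\le tr_n)=0.$$

In this example the best rate of the original estimator is $n^{-2/(p+2)}$. It is reached at $\alpha=1/(p+2)$, just outside the range treated in [11]. By Theorem 2, extrapolating the same fits gives $n^{-1/2+\epsilon}$ for any prescribed $\epsilon>0$.

## 5 Appendix

Section 5.1 studies the mean and the fluctuations of (2), and Section 5.2 deduces the results. Except in the proof of Theorem 1(ii), we assume $\alpha<1/p$, so that $N=nh^p$ grows like a power of $n$. The weight is $1$ or is as in Theorem 3. Constants depend on $U=(f,\eta)$ only through a bound $L$ on $1/f$ and on the norms assumed finite. This gives the uniformity in Theorems 2 and 3.

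We use the Efron–Stein inequality [3, Theorem 3.1]: if $F$ is a function of independent observations and $F_i$ does not depend on the $i$-th, then $\mathbb E|F-\mathbb EF|^2\le\sum_i\mathbb E|F-F_i|^2$.

### 5.1 Five lemmas

**The population fit.** The window at $x\in S$ is $D=D_{x,h}=Q\cap(S-x)/h$. By convexity, for small $h$ it contains a ball of fixed radius on which $K$ is bounded below. Hence $\nu_D=\int_DKRR^T$ is uniformly positive definite. Since $1$ and the $z_i$ are entries of $R$,
$$J\nu_D^{-1}\int_DKR\,dz=0,\qquad J\nu_D^{-1}\int_DKR\,z^Tdz=\mathrm{Id}_p.\tag{8}$$
The points of $S$ within distance $O(h)$ of the boundary form a layer of volume $O(h)$. Outside such a layer, $D=Q$.

For a *profile* $v=(v_1,v_2)\in C(D;\mathbb R^2)$, let
$$M(a)=\int_D\Lambda(a;z,\gamma(v_2(z)))\,v_1(z)\,dz .$$
This function is concave. For a constant profile it is maximal at $v_2e_0$, with Hessian $-v_1\rho(v_2)\nu_D$. Let $\mathcal V_D$ be the open set of profiles within a small fixed distance of a constant in $[1/L,L]\times[-L,L]$. By the implicit function theorem, the maximizer $a^*$ is a $C^\infty$ function of $v\in\mathcal V_D$ in the Fréchet sense. Its derivatives are bounded uniformly in $D$, and $\nabla^2M$ is uniformly negative definite near $a^*$.

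For small $h$ the profile $v=U(x+h\,\cdot)$ lies in $\mathcal V_D$. We then write $M_x$ and $a^*(x)$. Note that $M_x(a)=h^{-p}\mathbb E\Lambda(a;(X-x)/h,Y)$.

**Lemma 1** *Uniformly in $x$, the polynomial $a^*(x)^TR(z)$ equals $\eta(x)+hz^T\nabla\eta(x)$ up to $O(h^2)$ in each coefficient. In particular $h^{-1}\Phi(a^*(x))=\nabla\mu(x)+O(h)$. If $\eta\in C^{q+2}$, then $h^{-1}\int_Sf\,\Phi(a^*)=\beta+O(h^r)$.*

**Proof.** At the coefficients of the linear polynomial, $\nabla M_x=O(h^2)$. Local strong concavity gives the first claim.

Now write $\eta(x+hz)=a^{\circ T}R(z)+h^{q+1}P_x(z)+O(h^{q+2})$, with $P_x$ homogeneous of degree $q+1$. Then
$$\nabla M_x(a^\circ)=h^{q+1}f(x)\rho(\eta(x))\int_DKRP_x+O(h^{q+2}).$$
The Hessian between $a^\circ$ and $a^*$ is $-f(x)\rho(\eta(x))\nu_D+O(h)$. Therefore
$$a^*-a^\circ=h^{q+1}\nu_D^{-1}\int_DKRP_x+O(h^{q+2}).$$
As $\Phi(a^\circ)=h\nabla\mu(x)$, the error of $h^{-1}\Phi(a^*)$ is $O(h^q)$. If $q$ is odd and $D=Q$, the projection of the even function $P_x$ is even and has no linear terms. Since $Ja^\circ=O(h)$, the error is then $O(h^{q+1})$. The boundary layer contributes $O(h\cdot h^q)$ to the integral. ∎

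**The sample fit.** We write $\mathcal O(r_n)$ for a random variable whose $L^m$ norm is $O(r_n)$ for every $m$, uniformly in $x$. Let $\Lambda_i(a)$ be the $i$-th term of (1), and put
$$\Delta_j=\frac1N\sum_i\nabla^j\Lambda_i(a^*)-\nabla^jM_x(a^*),\qquad B_j=\frac1N\sum_i\sup_{|a-a^*|\le1}|\nabla^j\Lambda_i(a)| .$$
All absolute moments of the summands are $O(h^p)$. Rosenthal's inequality gives $\Delta_j=\mathcal O(N^{-1/2})$ and $B_j=\mathcal O(1)$. These bounds persist if one observation is deleted, or if we condition on one or two of the $X_i$, because each observation contributes $\mathcal O(1/N)$. In particular they apply at $x=X_j$.

Call the fit *regular* if $|\Delta_1|+|\Delta_2|\le N^{-2/5}$ and $B_3\le N^{1/5}$. By Markov's inequality this fails with probability $O(n^{-A})$ for every $A$. For a regular fit, the Hessian of $N^{-1}\sum_i\Lambda_i$ is $\nabla^2M_x(a^*)+O(N^{-1/5})$ within distance $O(N^{-2/5})$ of $a^*$. By concavity, the maximizer exists, is unique, and satisfies $|\hat a_h-a^*|\le C|\Delta_1|$.

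Put $\bar a=\hat a_h$ for a regular fit and $\bar a=a^*$ otherwise. Let $\bar\beta_w(h)$ be (2) computed with $\bar a$. By a union bound, $\hat\beta_w(h)$ is defined and equals $\bar\beta_w(h)$ with probability tending to one. In the expansions below, all variables have $L^m$ norms bounded by powers of $n$. Irregular fits therefore contribute $\mathcal O(n^{-A})$ for every $A$, and are absorbed in the remainders.

**Lemma 2** *There are maps $T_k(D,\cdot):\mathcal V_D\to\mathbb R^p$, $0\le k\le k_0$, not depending on $n$ or $h$, such that uniformly in $x$*
$$f(x)\,\mathbb E\{\Phi(\bar a(X_1))\mid X_1=x\}=\sum_{k=0}^{k_0}N^{-k}\,T_k\big(D_{x,h},U(x+h\,\cdot)\big)+O(1/n).$$
*These maps and their Fréchet derivatives of each order are bounded uniformly in $D$. Moreover $T_0=v_1(0)\Phi(a^*)$, and*
$$T_k(Q,v(-\,\cdot))=-T_k(Q,v).\tag{9}$$

**Proof.** Let $m=2k_0+1$ and $d=\bar a-a^*=\mathcal O(N^{-1/2})$. Expanding the score equation gives
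$$0=\Delta_1+\sum_{j=1}^m\frac1{j!}\big(\nabla^{j+1}M_x(a^*)+\Delta_{j+1}\big)[d^{\otimes j}]+\mathcal O(N^{-(m+1)/2}).$$
Solve for the term $\nabla^2M_x(a^*)d$, and substitute the result repeatedly into the other terms. Each substitution gains a factor $N^{-1/2}$. After a Taylor expansion of $\Phi$ we obtain
$$\Phi(\bar a)=\Phi(a^*)+\mathcal P(\Delta_1,\dots,\Delta_m)+\mathcal O(N^{-k_0-1}).$$
Here $\mathcal P$ is a polynomial of degree at most $m$ without constant term. Its coefficients are universal polynomials in $(\nabla^2M_x)^{-1}$ and in the derivatives of $M_x$ and $\Phi$, all taken at $a^*$. By the choice of $k_0$, $N^{-k_0-1}=O(1/n)$.

Let $\xi(z,y)$ collect the derivatives of $\Lambda(\cdot;z,y)$ at $a^*$ of orders $1,\dots,m$, and let $\xi_i=\xi((X_i-x)/h,Y_i)$. Given $X_1=x$,
$$(\Delta_1,\dots,\Delta_m)=\frac1N\sum_{i\ge2}(\xi_i-\mathbb E\xi_2)+\frac1N\,\xi(0,Y_1)-\frac1n\,h^{-p}\mathbb E\xi_2 .$$
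Every moment of $\xi_2$ is $h^p$ times an integral $\int_DG(a^*,z,v_2(z))v_1(z)\,dz$. The function $G$ is smooth in its first and last arguments, uniformly in $z$. Every moment of $\xi(0,Y_1)$ is a smooth function of $(a^*,v_2(0))$.

By the moment–cumulant formula, a cumulant of order $j\ge2$ of the centered sum is a linear combination of products of $\ell$ such integrals, $1\le\ell\le j$. Each product carries the factor
$$(n-1)N^{-j}h^{p\ell}=(1-1/n)\,N^{-(j-\ell)}\,n^{-(\ell-1)}.$$
Thus the conditional mean of $\mathcal P$ is a polynomial in $1/N$ and $1/n$ without constant term. Its coefficients are smooth functions of $v$, with derivatives bounded uniformly in $D$. For $1\le k\le k_0$, define $T_k$ as $v_1(0)$ times the coefficient of $N^{-k}n^0$. All other terms are $O(1/n)$.

Finally let $D=Q$. Since $K$ is even, $\Lambda$ is unchanged by the simultaneous substitutions $z\mapsto-z$ and $a_l\mapsto(-1)^{|l|}a_l$, while $\Phi$ changes sign. These substitutions carry the construction for $v$ into the construction for $v(-\,\cdot)$, which proves (9). ∎

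Integrating over $x$ gives
$$\mathbb E\bar\beta_w(h)=\sum_{k=0}^{k_0}N^{-k}\frac{F_k(h)}h+O\Big(\frac1{nh}\Big),\qquad F_k(h)=\int_Sw(x)\,T_k\big(D_{x,h},U(x+h\,\cdot)\big)\,dx.\tag{10}$$
The integrand has only $s$ derivatives in $h$. The next lemma shows that the integral has more.

**Lemma 3** *Let $U\in\mathcal C_s$. There are bounded vectors $c_{jk}$, not depending on $h$, with $c_{00}=\beta_w$, such that:*

*(a) for $w$ as in Theorem 3, $F_k(h)/h=\sum_{j=0}^{2s-2}c_{jk}h^j+O(h^{2s-1})$;*

*(b) for $w\equiv1$ and $S=[0,1]^p$, $F_k(h)/h=\sum_{j=0}^{s-1}c_{jk}h^j+O(h^s)$.*

**Proof.** We prove the expansions for $U\in C^\infty$, with bounds that involve only $\|U\|_s$. The general case follows by approximating $U$ in $C^s$ and extracting a convergent subsequence of coefficients. Lemma 1 identifies $c_{00}$.

(a) For small $|h|$, all windows centered in the support of $w$ equal $Q$. Write $T=T_k(Q,\cdot)$ and $v=U(x+h\,\cdot)$. By the chain rule, $F_k^{(m)}(h)$ is a finite linear combination of terms
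$$\int\partial^{\lambda_0}w(x)\;T^{(j)}(v)\big[P_1\,\partial^{\lambda_1}U(x+h\,\cdot),\dots,P_j\,\partial^{\lambda_j}U(x+h\,\cdot)\big]\,dx.\tag{11}$$
Here the $P_i$ are monomials in $z$, $|\lambda_i|\ge1$ for $i\ge1$, and $\sum_{i=0}^j|\lambda_i|=m$. Initially $\lambda_0=0$.

Let $m\le2s$. At most one of the orders $|\lambda_i|$ exceeds $s$, say $|\lambda_1|$. Integrate by parts in $x$ to remove one derivative from this argument. There is no boundary term. The derivative falls on $w$, on another argument, or on $T^{(j)}(v)$, where it creates a new argument of order one. The resulting terms again have the form (11), with the same total order $m$.

Repeat until $|\lambda_1|=s$. The other orders then add up to $m-s\le s$, so every term is bounded in terms of $\|U\|_s$ and $\|w\|_s$. Hence $|F_k^{(m)}|\le C$ for $m\le2s$. By (9), $T$ vanishes on constant profiles, so $F_k(0)=0$. Taylor's formula gives (a).

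(b) Cut each coordinate interval into $[0,h]$, $[h,1-h]$ and $[1-h,1]$. Parametrize these pieces by $x_i=hy_i$, $x_i=y_i+h(1-2y_i)$ and $x_i=1-hy_i$, with $y\in[0,1]^p$. On each of the $3^p$ cells, the window depends on $y$ only, the point $x+hz$ is affine in $h$, and the Jacobian is a polynomial in $h$. The integrand has $s$ bounded derivatives in $h$.

Except on the central cell, the Jacobian is divisible by $h$. These cells thus contribute a polynomial vanishing at $0$, plus $O(h^{s+1})$.

The central cell contributes $(1-2h)^p\int T(v)\,dy$, where $v(z)=U(y+h\zeta)$ and $\zeta_i=1-2y_i+z_i$. This vanishes at $h=0$. In the $(s+1)$-th derivative of the integral, the only terms not controlled by $\|U\|_s$ are
$$\int T'(v)\big[\zeta^\lambda\,\partial^\lambda U(y+h\zeta)\big]\,dy,\qquad|\lambda|=s+1.$$
If $\lambda_i\ge1$, then $\partial^\lambda U(y+h\zeta)=(1-2h)^{-1}\partial_{y_i}\{\partial^{\lambda-e_i}U(y+h\zeta)\}$. One integration by parts in $y_i$ leaves interior and boundary terms with at most $s$ derivatives on each factor $U$. The central cell therefore also contributes a polynomial vanishing at $0$, plus $O(h^{s+1})$. ∎

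We turn to the fluctuations. Define
$$\kappa(x;X,Y)=-\nabla\Phi(a^*(x))\,\{\nabla^2M_x(a^*(x))\}^{-1}\,\nabla\Lambda\big(a^*(x);(X-x)/h,Y\big),$$
$$\chi_h(X,Y)=h^{-1}w(X)\Phi(a^*(X))+h^{-p-1}\int_Sw(x)f(x)\,\kappa(x;X,Y)\,dx .$$

**Lemma 4** *Let $F=\bar\beta_w(h)-n^{-1}\sum_i\chi_h(X_i,Y_i)$. Then $\mathbb E|F-\mathbb EF|^2\le C/(n^2h^{p+2})$.*

**Proof.** Let $\bar a^-$ and $\bar\beta_w^-$ be computed without the first observation, keeping the same $n$, $N$ and $h$ in all formulas. For $j\ge2$, let $I_j$ be the indicator of $X_j-X_1\in hQ$. If $I_j=0$, the two fits at $X_j$ coincide.

Suppose $I_j=1$, and condition on $X_1$ and $X_j$. When both fits are regular, subtracting their score equations gives
$$H(\bar a-\bar a^-)+N^{-1}\nabla\Lambda_1(\bar a)=0,$$
where $H$ is the mean Hessian of $N^{-1}\sum_{i\ge2}\Lambda_i$ between the two fits. This matrix has a bounded inverse and equals $\nabla^2M_{X_j}(a^*)+\mathcal O(N^{-1/2})$. Consequently
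$$\Phi(\bar a(X_j))-\Phi(\bar a^-(X_j))=N^{-1}\kappa(X_j;X_1,Y_1)+N^{-3/2}I_jV_j,$$
with $V_j=\mathcal O(1)$ conditionally on $(X_1,X_j)$.

Under the same conditioning, $\sum_iI_i=\mathcal O(N)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\sum_jI_jV_j\Big|^2\le\sum_j\mathbb E\Big[I_j\,\mathbb E\Big\{|V_j|^2\sum_iI_i\Bigm|X_1,X_j\Big\}\Big]\le CN^2.$$
Given $(X_1,Y_1)$, the sum $N^{-1}\sum_{j\ge2}w(X_j)\kappa(X_j;X_1,Y_1)$ has mean $(1-1/n)h^{-p}\int wf\kappa\,dx$ and variance at most $C(1+Y_1^2)/N$. Also $\Phi(\bar a(X_1))=\Phi(a^*(X_1))+\mathcal O(N^{-1/2})$. Together these give
$$\mathbb E\big|\bar\beta_w-\bar\beta_w^--n^{-1}\chi_h(X_1,Y_1)\big|^2\le\frac C{(nh)^2N}.$$
The same bound holds for each observation, and the Efron–Stein inequality concludes. ∎

**Lemma 5** *(a) If $w\equiv1$, then $\chi_h=\Omega_h(X)\varepsilon+O(1+|Y|)$. The deterministic function $\Omega_h$ is $O(1/h)$, vanishes outside a set of volume $O(h)$, and satisfies $\int_S\Omega_h(y)y^Tdy=|S|\,\mathrm{Id}_p$.*

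*(b) If $U\in\mathcal C_s$ and $w$ is as in Theorem 3, then $\chi_h=\beta_w+\Psi+O(h(1+|Y|))$.*

**Proof.** Write $X=x+hz$. Unless stated otherwise, $\gamma'$, $\gamma''$, $\tau$ and $\rho$ are evaluated at $\eta(x)$.

(a) Up to $O(h)$, we have $\nabla\Phi(a^*)=\gamma'J$ and $-\nabla^2M_x(a^*)=f(x)\rho\nu_D$. Up to $O(h(1+|Y|))$, we have $\nabla\Lambda=KR\tau\varepsilon$. Since $\gamma'\tau=\rho$, the stated form holds with
$$\Omega_h(y)=h^{-p-1}\int_SJ\nu_{D_{x,h}}^{-1}\,(KR)\Big(\frac{y-x}h\Big)dx .$$
This is $O(1/h)$. By the first identity in (8), it vanishes when $y+2hQ\subset S$. Fubini's theorem and (8) give the integral.

(b) Only windows equal to $Q$ occur. By Lemma 1, $a^*(x)^TR(z)=\eta(x+hz)+O(h^2)$. It follows that $\kappa=W(x,z)\,\varepsilon/f(X)+O(h^2(1+|Y|))$ for $z\in Q$, where
$$W(x,z)=\big(\gamma'J+h\gamma''\nabla\eta(x)e_0^T\big)\,\Sigma_x^{-1}K(z)R(z)\,\{f\,\tau(\eta)\}(x+hz),$$
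$$\Sigma_x=\int KRR^T\,\{f\,\rho(\eta)\}(x+hz)\,dz .$$
We have $1/\gamma'(\eta(x+hz))=R(z)^Td+O(h^2)$, where $d_0=1/\gamma'$ and $Jd=-h\gamma''\nabla\eta/\gamma'^2$. Using $\tau=\rho/\gamma'$, we get
$$\int W(x,z)\,dz=\big(\gamma'J+h\gamma''\nabla\eta\,e_0^T\big)d+O(h^2)=O(h^2).$$

Since $f$ and $\eta$ are $C^2$, we can also write $W=W_0(z)+hW_1(x,z)+O(h^2)$, with $W_0=J\nu_Q^{-1}KR$ and $W_1$ bounded and Lipschitz in $x$. Hence $W(X-hz,z)=W(X,z)+O(h^2)$. By (8),
$$\int(wf)(X-hz)\,W(X-hz,z)\,dz=-h\Big(\int W_0\,z^Tdz\Big)\nabla(wf)(X)+O(h^2)=-h\nabla(wf)(X)+O(h^2).$$
This evaluates the second term of $\chi_h$. The first term is $w\nabla\mu(X)+O(h)$ by Lemma 1. ∎

### 5.2 Proofs of the main results

**Proof of Theorem 1.** The map $T_k(Q,\cdot)$ vanishes on constants and has a bounded derivative. So the integrand of $F_k$ is $O(h)$ outside the boundary layer, and it is bounded inside. Hence $F_k(h)=O(h)$. By (10) and Lemma 1,
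$$b_n:=\mathbb E\bar\beta(h)-\beta=O(h^r+1/N).$$
Lemmas 4 and 5(a) give
$$\hat\beta-\beta-b_n=\frac1n\sum_i\Omega_h(X_i)\varepsilon_i+O_P\big(n^{-1/2}+(n^2h^{p+2})^{-1/2}\big).\tag{12}$$

Put $\Gamma_n=h\,\mathbb E\{\Omega_h\Omega_h^T(X)\varepsilon^2\}$, which is bounded by Lemma 5(a). For a unit vector $e$, that lemma and the Cauchy–Schwarz inequality give
$$|S|^2=\Big(\int_Se^T\Omega_h(y)\;y^Te\,dy\Big)^2\le Ch\int_S(e^T\Omega_h)^2\le C'\,e^T\Gamma_ne .$$
So $\Gamma_n$ is uniformly positive definite. Moreover $n(h/n)^2\,\mathbb E|\Omega_h\varepsilon|^4=O(1/(nh))\to0$. By Lyapunov's theorem,
$$\sqrt{h/n}\;\Gamma_n^{-1/2}\sum_i\Omega_h(X_i)\varepsilon_i\Rightarrow\mathcal N(0,\mathrm{Id}_p).\tag{13}$$
Since $p\ge2$, we have $(n^2h^{p+2})^{-1/2}\le1/N$, which proves (i). If $\alpha<1/(p+1)$, the remainder in (12) is $o_P((nh)^{-1/2})$, which proves (iii).

For (ii), let $h'=cn^{-1/p}\ge h$. Let $Z$ count the points $X_j$ with no other point in $X_j+h'Q$. Then $\mathbb EZ\ge n(1-C/n)^{n-1}\ge c'n$. These isolated points are $h'$-separated, so moving one observation changes $Z$ by a bounded amount. The Efron–Stein inequality gives $\mathrm{Var}\,Z=O(n)$, and thus $P(Z\ge1)\to1$. At an isolated point, (1) does not depend on the slope, so there is no unique maximizer. ∎

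**Upper bounds in Theorems 2 and 3.** Insert Lemma 3 into (10), at bandwidth $t_ih$. The term indexed by $(j,k)$ is
$$c_{jk}\,n^{-k}(t_ih)^{j-pk}.$$
By (5), it disappears from the combination unless $j=pk$. The surviving terms are $\beta_w$, for $k=0$, and $O(1/n)$, for $k\ge1$. Hence $\sum_i\omega_i\mathbb E\bar\beta_w(t_ih)-\beta_w$ is $O(h^s+1/(nh))$ in Theorem 2, and $O(h^{2s-1}+1/(nh))$ in Theorem 3.

Since $1/(nh)\le(n^2h^{p+2})^{-1/2}$, Lemmas 4 and 5 now give (6) and (7). Because $\sum_i\omega_i=1$, the function $\sum_i\omega_i\Omega_{t_ih}$ has the three properties listed in Lemma 5(a). The proof of (13) therefore applies to it, and gives the normal limit in Theorem 2.

In Theorem 3(ii), the remainder in (7) is $o_P(n^{-1/2})$. The attained rates follow by substituting the stated values of $\alpha$. Note that $2/(4s+p)<1/p$ exactly when $s>p/4$. ∎

**Lower bounds in Theorems 2 and 3.** If the Kullback–Leibler or $\chi^2$ divergence between two laws stays bounded, the sum of the error probabilities of any test stays bounded away from zero [17, Theorem 2.2]. It thus suffices to construct such laws, or mixtures, whose targets are separated by a multiple of the rate.

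Let $\mu_0=\gamma(0)$ and $f_0=1/|S|$. All perturbations below lie in $\mathcal C_s$ when the constant $\delta>0$ is small. For a common design density, the Kullback–Leibler divergence between two samples is at most $Cn$ times the squared $L^2$ distance between the regression functions. In this proof $h$ denotes the width of a perturbation.

For Theorem 2, take $f=f_0$ and $h=n^{-1/(2s+1)}$. Compare $\mu_0+\delta x_1$ with $\mu_0+\delta x_1+\delta h^s\psi(x_1/h)$, where $\psi$ is smooth, $\psi(0)=1$, and $\psi=0$ on $[1,\infty)$. Both models are single-index. The divergence is bounded, and the two values of $\beta$ differ by $\delta h^s$.

For the term $n^{-1/2}$ in Theorem 3, take $f=f_0$ and compare $\mu_0$ with $\mu_0+\delta n^{-1/2}\psi$. Here $\psi$ is a smooth function on $S$ with $\int w\,\partial_1\psi\ne0$.

For the other term, we use random signs as in [1, 2]. Let $h=n^{-2/(4s+p)}$. Choose a cube on which $|w|$ is bounded away from zero, and place in it disjoint cubes $x_j+hQ$, in number of order $h^{-p}$. Let $\psi=\partial_1^s\psi^\circ$, where $\psi^\circ\not\equiv0$ is smooth and supported in $Q$. Put $\psi_j=\psi((\cdot-x_j)/h)$ and $\dot\psi_j=(\partial_1\psi)((\cdot-x_j)/h)$. For signs $\sigma_j$, let
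$$\mu_\sigma=\mu_0+\delta h^s\sum_j\sigma_j\psi_j,\qquad f_\sigma=f_0+\delta h^s\sum_j\sigma_j\dot\psi_j .$$
The first coordinate of $\beta_w$ is
$$\delta f_0h^{s-1}\sum_j\sigma_j\int w\dot\psi_j+\delta^2h^{2s-1}\sum_j\int w\dot\psi_j^2 .$$
The function $\partial_1\psi$ is orthogonal to polynomials of degree at most $s$, so $\int w\dot\psi_j=o(h^{p+s})$ uniformly in $j$. For every $\sigma$, the coordinate is therefore of exact order $h^{2s-1}=n^{-(4s-2)/(4s+p)}$. Under $(f_0,\mu_0)$ it is zero.

Let $\ell_\sigma$ be the likelihood ratio of one observation with respect to $(f_0,\mu_0)$. On the $j$-th cube, write $\ell_\sigma-1=\sigma_jA_j+B_j$, with $A_j$ and $B_j$ free of the signs. Near $\mu_0$, the conditional likelihood ratio is twice continuously differentiable in the mean as an $L^2$-valued map. Thus
$$\mathbb E_0A_j^2\le Ch^{2s+p},\qquad \mathbb E_0B_j^2\le Ch^{4s+p}.$$
For independent uniform sign vectors $\sigma$ and $\sigma'$, we have $\mathbb E_0\ell_\sigma\ell_{\sigma'}=1+\sum_jZ_j$, where $Z_j=\mathbb E_0(\sigma_jA_j+B_j)(\sigma_j'A_j+B_j)$. The $Z_j$ are independent, bounded by $Ch^{2s+p}$, and have mean $\mathbb E_0B_j^2$. By Hoeffding's lemma, the mixture satisfies
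$$1+\chi^2=\mathbb E\Big(1+\sum_jZ_j\Big)^n\le\prod_j\mathbb Ee^{nZ_j}\le\exp\big(Cnh^{4s}+Cn^2h^{4s+p}\big).$$
Here $n^2h^{4s+p}=1$, and $nh^{4s}\le1$ because $s\ge p/4$. ∎

**Proof of Proposition 1.** Apply (10) and Lemma 3(b) with $s=3$. Lemma 1 gives $c_{10}=0$, so
$$b_n=c_{20}h^2+c_{01}/N+o(h^2+1/N).$$
The cell integrals in Lemma 3(b) are jointly smooth in $(h,\delta)$, so the coefficients are smooth in $\delta$. We show that $c_{20}$ and $c_{01}$ are linearly independent.

At $\delta=0$ we have $\Phi(a^*)=0$. The derivative of $h^{-1}\Phi(a^*)$ in $\delta$ is then $\gamma'(1)e_2$ times the least squares slope of $t^3$ on $[x_2-h,x_2+h]\cap[0,1]$. On an interval with center $m$ and half-length $\ell$, this slope is $3m^2+3\ell^2/5$. Its integral over $x_2$ is $1+(\frac35-\frac32)h^2+O(h^3)$. Thus
$$c_{20}=-\tfrac9{10}\gamma'(1)\,\delta\,e_2+O(\delta^2).$$

To compute $c_{01}$ at $\delta=0$, let $m_0=\int_Df(x+hz)\,dz$. Let $\mathbb E_*$ refer to the density $f(x+hz)/m_0$ on $D$, and put $G=(\mathbb E_*RR^T)^{-1}$. The linear term $d$ of the fit is centered, with leading covariance $G/(Nm_0\gamma')$. Up to a centered term, the quadratic term is $-\frac{\gamma''}{2\gamma'}G\,\mathbb E_*\{R(R^Td)^2\}$. The coordinates of $z$ are independent under $\mathbb E_*$. Denote their means, variances and third central moments by $m_{1i}$, $m_{2i}$ and $m_{3i}$. Expanding $\Phi$ to second order gives
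$$(T_1)_i=-\frac{\gamma''(1)}{\gamma'(1)}\,\frac{f(x)}{m_0}\Big(\frac{m_{1i}}{m_{2i}}+\frac{m_{3i}}{2m_{2i}^2}\Big).$$
For $i\ne1$ this integrates to zero by symmetry. For $i=1$, the layers at $x_1=0$ and $x_1=1$ cancel up to $O(h^2)$. Between them, $(m_{11},m_{21},m_{31})=(h/3,\,1/3,\,-2h/15)+O(h^2)$, so the bracket is $2h/5+O(h^2)$. Therefore
$$c_{01}=-\tfrac25\,2^{-p}\,\frac{\gamma''(1)}{\gamma'(1)}\,e_1+O(\delta),\qquad\gamma''(1)\ne0 .$$

For small $\delta>0$ the two vectors are independent, and $|b_n|\asymp h^2+1/N$. Since $p\ge3$, the remainder in (12) is $o_P(r_n)$. By (13), every subsequential limit of $(\hat\beta-\beta)/r_n$ is either a nondegenerate Gaussian law or a nonzero constant. Neither has an atom at the origin. ∎
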